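\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Data Summarization at Optimal Cost:\\ The Query Complexity of Two-Stage Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary of a dataset saves time only if it is cheap to find. In two-stage submodular maximization, one keeps $\ell$ out of $n$ elements so that each of $m$ monotone submodular functions has a good solution of size $k$ among them. The known algorithms evaluate every function on every element. We show that this is unnecessary, and we determine the true cost. If each evaluation involves at most $s\ge 2k$ elements and $\ell/k$ exceeds a constant, a constant factor approximation takes
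\[
\widetilde\Theta\bigl(mn/s+m\ell+n\min\{m,\ell/k\}\bigr)
\]
evaluations. When only the summary is wanted and $n\gg k\ell$, the middle term disappears. We attain these bounds with a distributed algorithm whose ratio exceeds $1/2$ for every $k$ and tends to $1-1/e$. For polynomially bounded integer values, we also attain the displayed bound in a single pass with memory $\tO(s)$, for every $s\geq 2\ell$. The lower bounds hold even for additive functions.
\end{abstract}

\section{Introduction}
Many learning systems solve the same selection problem again and again, each time with a slightly different objective. When the objectives are \textbf{submodular}, each instance is tractable, but each still requires a look at the whole dataset. A natural remedy is to shrink the dataset once and to solve all instances on what remains.

For example, suppose that an online store lists $n$ products, can stock $\ell$ of them locally, and shows $k$ stocked products to each of its $m$ customers. Each customer values sets of products through a submodular function. Deciding what to stock is the \textbf{two-stage submodular maximization} problem of \citet{balkanski}. \citet{mitrovic} gave the first streaming and distributed algorithms for it, and reduced the number of function evaluations to $O(kmn\log\ell)$.

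These algorithms still ask every customer about every product. Building the summary therefore costs at least as much as solving all $m$ instances without it, and with a million customers and a million products it is out of reach. This paper asks how many evaluations are really needed, and how the answer depends on the available memory.

Say that an algorithm has \emph{width} $s$ if it evaluates functions only on sets of at most $s$ elements. A streaming algorithm or a machine that holds $s$ elements, and evaluates only sets that it holds, has width $s$. We distinguish the \emph{summary} alone from a \emph{full solution}, which also lists the $k$ elements chosen for each function.

\textbf{Our Contributions.} We settle the cost of both tasks up to logarithmic factors.

\begin{theorem}\label{thm:main}
For every fixed $\alpha\in(0,1/2]$ there is a constant $C$ such that the following holds for $2k\le s\le n$. The number of evaluations that a randomized algorithm of width $s$ needs for an $\alpha$-approximation is
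\begin{align*}
&\widetilde\Theta\bigl(mn/s+m\ell+n\min\{m,\ell/k\}\bigr)&&\text{for a full solution, if }\ell\ge Ck,\\
&\widetilde\Theta\bigl(mn/s+n\min\{m,\ell/k\}\bigr)&&\text{for the summary alone, if }n\ge\max\{C,k\}\cdot\ell.
\end{align*}
\end{theorem}

This follows from Theorems~\ref{thm:dist} and~\ref{thm:lower}. Without a limit on the width, the summary costs $\tO(m+n\ell/k)$ evaluations. That is a few evaluations per function, plus the price of solving $\ell/k$ single instances in linear time. Even with sets of size at most $2k$, we save a factor of about $k^2$ over the previous bound when $m\ge\ell$ and $n\ge k\ell$. The approximation ratios improve as well, as Table~\ref{tab} shows.

Both of our algorithms let each function place a \emph{bid} on each element, equal to the excess of its marginal gain over a threshold. We never compute most of the bids. Instead, we arrange that the marginal gains of a typical element, summed over all functions, are about $\Opt/k$ or less. We need its total bid only to within about $\Opt/\ell$. Group testing lets us pay for the ratio of these two numbers, rather than for the number of functions.

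\begin{table}[t]
\centering
\caption{Cost of a full solution for fixed $\eps$, summed over all $\mathsf M$ machines. The ratio $\rho_k>1/2$ is defined in \eqref{eq:rho}. Our streaming bound is shown for polynomially bounded integer values.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Approx.}&\textbf{Evaluations}&\textbf{Setup}\\
\midrule
\citet{stan}&$\frac12(1-e^{-2})$&$O(km\ell n)$&Centralized\\
\citet{mitrovic}&$1/6-\eps$&$O(kmn\log\ell)$&One pass\\
\citet{mitrovic}&$\frac14(1-e^{-2})$&$O(km\ell n+\mathsf Mkm\ell^2)$&Two rounds\\
\midrule
Theorem~\ref{thm:stream}&$1/5-\eps$&$\tO(mn/s+m\ell+n\min\{m,\ell/k\})$&One pass, $\tO(s)$ elements, $s\ge2\ell$\\
Theorem~\ref{thm:dist}&$\rho_k-\eps$&$\tO(mn/s+m\ell+n\min\{m,\ell/k\})$&Width $s\ge 2k$\\
Corollary~\ref{cor:machines}&$\rho_k-\eps$&$\tO(m\mathsf M+m\ell+n\min\{m,\ell/k\})$&Polylogarithmic rounds\\
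Theorem~\ref{thm:lower}&any constant&$\widetilde\Omega(mn/s+m\ell+n\min\{m,\ell/k\})$&Width $s$, $\ell\ge Ck$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Related Work}
\citet{balkanski} introduced the two-stage problem and obtained a ratio that tends to $1-1/e$ as $k$ grows. No polynomial time algorithm beats $1-1/e$ unless $\mathrm P=\mathrm{NP}$ \citep{feige}. \citet{stan} obtained $\frac12(1-e^{-2})\approx0.432$ for all $k$, and bounded the number of training functions needed for generalization. \citet{mitrovic} treated the streaming and distributed settings. \citet{nikolaou} let the functions arrive online. Using online convex optimization, they obtained the ratio $(1-1/e)(1-e^{-k}k^k/k!)$ for explicitly given weighted threshold potentials. Our ratio $\rho_k$ is larger, and it holds for all monotone submodular functions.

When $\ell=k$, the problem is to maximize a sum of submodular functions. Sparsification \citep{rafiey} and mini-batching \citep{schwartzman} speed up this task, but their worst-case guarantees use a preprocessing step with at least $mn$ evaluations. For a single function, a nearly linear number of evaluations suffices, even under a matroid constraint \citep{terao}. \citet{peng} showed through communication complexity that this many are necessary, even for an additive function. Our lower bound extends their result to two stages.

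We borrow several ideas. Evaluating a stream in blocks appears in \citet{kuhnle}. Our search routine is binary splitting from group testing \citep{hwang}, and our estimator is the threshold sampling of \citet{duffield}. Freezing marginal gains on arrival follows \citet{chakrabarti} and \citet{chan}. Combining a global threshold \citep{badanidiyuru} with one exchange rule per function is due to \citet{mitrovic}. Section~\ref{sec:dist} uses a sampled version of the random greedy algorithm \citep{bfns,bfs}, together with multiplicative weights \citep{arora}. Feeding linear upper bounds to an online learner is also a known approach to submodular problems \citep{pedramfar}.

\section{Problem Definition}
Let $\Omega$ be a ground set of $n\ge2$ elements, and let $1\le k\le\ell\le n$. The functions $f_1,\dots,f_m:2^\Omega\to\mathbb R_{\ge0}$ are monotone and submodular, with $f_i(\varnothing)=0$. We write $f(A\mid T)=f(A\cup T)-f(T)$ and $x^+=\max\{x,0\}$. For a vector $b$ indexed by $\Omega$, we write $b(A)=\sum_{u\in A}b(u)$.

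\noindent\textbf{Problem Statement.} Define
\[
g_i(S)=\max_{T\subseteq S,\,|T|\le k}f_i(T),\qquad G(S)=\sum_{i=1}^m g_i(S),\qquad \Opt=\max_{|S|\le\ell}G(S).
\]
A summary is a set $S$ with $|S|\le\ell$, and its value is $G(S)$. A full solution also gives sets $T_i\subseteq S$ with $|T_i|\le k$, and its value is $\sum_if_i(T_i)$. An $\alpha$-approximation has expected value at least $\alpha\Opt$ on every instance. We fix an optimal summary $O$.

One \emph{evaluation} returns $f_i(A)$ for one index $i$ and one set $A$. Our algorithms also perform polynomially many arithmetic and sampling operations on real numbers. Throughout, $0<\eps\le1/10$, and $\tO$ hides factors polynomial in $\log(mn)$ and $1/\eps$.

The function $G$ is not submodular, but it is subadditive. Since $G(\{u\})\le\Opt$, we have
\begin{equation}\label{eq:crude}
\sum_if_i(\Omega)\le\sum_i\sum_uf_i(u)\le n\Opt .
\end{equation}
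Any set $T$ and threshold $\theta\ge0$ define \emph{bids} $b(u)=(f_i(u\mid T)-\theta)^+$ for the function $f_i$. By monotonicity and submodularity, $f_i(T')\le f_i(T)+\sum_{u\in T'}f_i(u\mid T)$ for every $T'$. Hence
\begin{equation}\label{eq:cert}
g_i(S)\le f_i(T)+k\theta+b(S)\qquad\text{for every }S\subseteq\Omega .
\end{equation}

\section{Streaming Algorithm}
We begin with two tools that both algorithms use. The first finds the large marginal gains of one function without inspecting the small ones.

Let $h=f_i(\cdot\mid T)$, let $\lambda>0$, and let $v_1,\dots,v_d$ be a list of elements. The routine $\textsc{Scan}(h,\lambda)$ starts at $a=1$. By binary search, it finds the smallest $j\ge a$ with $h(\{v_a,\dots,v_j\})\ge\lambda$, and it stops if there is none. We call $\{v_a,\dots,v_j\}$ a \emph{closed interval}. The routine evaluates $h(v_j)$, reports $v_j$ if this value is at least $\lambda$, and continues from $a=j+1$.

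\begin{lemma}\label{lem:scan}
\textsc{Scan} reports exactly the elements $v$ with $h(v)\ge\lambda$. It finds the reports in a prefix of the list with $O((1+\nu)\log n)$ evaluations, where $\nu$ is the number of closed intervals in the prefix. Moreover, $\nu\le\sum_v\min\{1,h(v)/\lambda\}$, summed over the prefix.
\end{lemma}
\begin{proof}
If $h(v_j)\ge\lambda$, a search that starts at or before $j$ ends at or before $j$, by monotonicity. So some closed interval ends at $j$. The prefix needs at most $\nu+1$ searches. By subadditivity, the elements of each closed interval contribute at least $1$ to the sum.
\end{proof}

The second tool shows that the large values suffice to estimate a sum. Given $\Delta>0$, let $\lambda$ be uniform in $(0,\Delta]$. For $x\ge0$ define
\[
[x]_\lambda=\max\{x,\Delta\}\cdot\one\{x\ge\lambda\}.
\]
This is nondecreasing in $x$. It equals $x$ if $x\ge\Delta$, and otherwise it is $\Delta$ times a Bernoulli variable of mean $x/\Delta$. We have
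\begin{equation}\label{eq:round}
\E[x]_\lambda=x,\qquad \operatorname{Var}[x]_\lambda\le\Delta x,\qquad \E\min\{1,x/\lambda\}\le\frac1n+\frac{x\ln n}{\Delta}.
\end{equation}
For the last bound, treat $\lambda\le\Delta/n$ separately and integrate over the rest.

The stream is in an arbitrary order that is fixed in advance. We assume $2\ell\le s\le n$, and we read the stream in blocks of $\lfloor s/2\rfloor$ elements.

\subsection{Knowing OPT}
Algorithm~\ref{alg:know} takes a threshold $\tau$, which ideally is $\Opt/(5\ell)$. For each function it keeps a growing set $A_i\subseteq S$. An element of $A_i$ has a weight, equal to its marginal gain when it was inserted. Let $T_i$ consist of the $k$ heaviest elements of $A_i$, or all of them if there are fewer. Let $W_i$ be the total weight of $T_i$, and put
\[
V=\sum_iW_i,\qquad \theta_i=\frac{2W_i}{k},\qquad b_i(u)=(f_i(u\mid A_i)-\theta_i)^+,\qquad B(u)=\sum_ib_i(u).
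\]
Submodularity gives $f_i(T_i)\ge W_i$. Let $L=c\ln(n/\eps)$ for a large constant $c$, and let $\Delta=\eps^2\tau/L$.

\begin{algorithm}[h]
\caption{\textsc{Bid-Streaming-Know-Opt}$(\tau)$}\label{alg:know}
\begin{algorithmic}[1]
\STATE $S\gets\varnothing$ and $A_i\gets\varnothing$; draw $\lambda_1,\dots,\lambda_m$ independently and uniformly from $(0,\Delta]$
\FOR{every block}
\STATE start $\textsc{Scan}(f_i(\cdot\mid A_i),\lambda_i)$ on the block, for every $i$
\FOR{every element $u$ of the block, in order}
\STATE advance the scans as far as $u$, and compute $\hat B(u)=\sum_i[b_i(u)]_{\lambda_i}$
\IF{$\hat B(u)\ge(1+\eps)\tau$}
\STATE add $u$ to $S$, evaluate all $b_i(u)$, and add $u$ to every $A_i$ with $b_i(u)>0$
\STATE \textbf{if} $|S|=\ell$ or $V\ge\ell\tau$ \textbf{then} stop and return $S$ and $\{T_i\}$
\STATE redraw all $\lambda_i$, and restart the scans on the rest of the block
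\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Return:} $S$ and $\{T_i\}$
\end{algorithmic}
\end{algorithm}

The scans determine $\hat B(u)$, because $[b_i(u)]_{\lambda_i}=0$ unless $f_i(u\mid A_i)\ge\lambda_i$.

An \emph{epoch} is the time during which one draw of the $\lambda_i$ is in use. The sets $A_i$ are fixed before this draw, and they change only when the epoch ends. Let $K(u)=\sum_i\min\{1,f_i(u\mid A_i)/\lambda_i\}$. Call the epoch \emph{good} if, for all $u\in\Omega$:
\begin{itemize}
\item[(a)] $B(u)<\tau$ implies $\hat B(u)<(1+\eps)\tau$;
\item[(b)] $B(u)>(1+3\eps)\tau$ implies $\hat B(u)\ge(1+\eps)\tau$;
\item[(c)] $K(u)\le2\E K(u)+L$, where the expectation is over the draw.
\end{itemize}
Both $K(u)$ and $\hat B(u)/\Delta$ are sums of independent variables in $[0,1]$, once deterministic terms are split into pieces. Since $\tau/\Delta=L/\eps^2$, Chernoff bounds show that an epoch is good with probability at least $1-3ne^{-L/3}$.

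\begin{theorem}\label{thm:know}
If all epochs are good, Algorithm~\ref{alg:know} ends with
\[
V\ge\min\Bigl\{\ell\tau,\ \tfrac14\bigl(\Opt-(1+3\eps)\ell\tau\bigr)\Bigr\}.
\]
It makes $O(m\log n)$ evaluations per block and per accepted element, and $\tO(m/n+\min\{m,\ell/k\})$ amortized evaluations per rejected element.
\end{theorem}
\begin{proof}
Suppose that $u$ enters $A_i$ with weight $w>\theta_i$. Let $w_0$ be the $k$-th largest weight before the insertion, or $0$ if $|A_i|<k$. Then $w_0\le W_i/k=\theta_i/2$, and $W_i$ grows by $w-w_0\ge\max\{w/2,b_i(u)\}$. The weights in $A_i$ sum to $f_i(A_i)$, so $f_i(A_i)\le2W_i$ at all times. Also, by (a), each accepted element raises $V$ by at least $B(u)\ge\tau$. Hence $V\ge\ell\tau$ if the algorithm stops early.

Suppose that it does not. Bids only decrease over time, since $A_i$ and $\theta_i$ grow. An accepted element has final bid $0$ for every function. A rejected element has final total bid at most $(1+3\eps)\tau$, by (b). Summing \eqref{eq:cert} over the final pairs $(A_i,\theta_i)$ gives
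\[
\Opt\le\sum_i\bigl(f_i(A_i)+k\theta_i\bigr)+B(O)\le4V+(1+3\eps)\ell\tau .
\]

The scans start once per block and once per accepted element. By Lemma~\ref{lem:scan}, their remaining cost is $O(K(u)\log n)$ per element $u$, and $K(u)\le m$. When $u$ is rejected we have $V<\ell\tau$, so
\[
\sum_if_i(u\mid A_i)\le\sum_i\theta_i+B(u)\le\frac{2\ell\tau}k+2\tau\le\frac{4\ell\tau}{k}.
\]
Now (c) and \eqref{eq:round} give $K(u)\le2m/n+\tO(\ell/k)$.
\end{proof}

\subsection{Guessing OPT}
The usual way to guess $\Opt$ tracks the largest value of $\sum_if_i(u)$. This alone would cost $mn$ evaluations, so we use blocks instead. Let $U$ be the largest value of $\sum_if_i(Q)$ over the blocks $Q$ seen so far, including the current one. \textsc{Bid-Streaming} keeps one instance of Algorithm~\ref{alg:know} for each power $\tau$ of $1+\eps$ in $[U/(10n\ell),U]$. It creates and deletes instances before it processes each block. At the end, it returns the instance with the largest $V$.

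Let $\Lambda$ be the ratio between the largest and the smallest nonzero value of $\sum_if_i(u)$. The algorithm does not need to know $\Lambda$. For polynomially bounded integer values, $\log\Lambda=O(\log(mn))$.

\begin{theorem}\label{thm:stream}
\textsc{Bid-Streaming} makes one pass and has width $s$. It stores $s+O(\eps^{-1}\ell\log n)$ elements and $\tO(m\ell)$ numbers. With probability at least $1-1/n$, it returns a full solution of value at least $(1-\eps)\Opt/5$ and makes
\[
\tO\bigl(mn/s+m\ell\log(2\Lambda)+n\min\{m,\ell/k\}\bigr)
\]
evaluations.
\end{theorem}
\begin{proof}
Every evaluated set lies in the union of a block and some $A_i$. There are $O(\eps^{-1}\log n)$ instances at any time, which gives the memory bound. There are thus $O(\eps^{-1}n\log n)$ epochs, and all are good with probability at least $1-1/n$. In total, $O(\eps^{-1}\log(n\Lambda))$ instances are created, and each accepts at most $\ell$ elements. The cost follows from Theorem~\ref{thm:know}.

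Assume $\Opt>0$, and choose a power $\tau$ of $1+\eps$ with $\Opt/(1+\eps)\le5\ell\tau\le\Opt$. The final value of $U$ is at least $\Opt/\ell$, and $U\le n\Opt$ always holds by \eqref{eq:crude}. So the instance for $\tau$ is created and is never deleted. Each element that arrived before its creation has $\sum_if_i(u)<\tau$, and so it satisfies the bound that we used for rejected elements. Theorem~\ref{thm:know} gives $V\ge(1-\eps)\Opt/5$.
\end{proof}

\section{Distributed Algorithm}\label{sec:dist}
We now allow repeated access to the data. This improves the ratio, permits any width $2k\le s\le n$, and removes the term $m\ell$ from the cost of the summary. We describe the algorithm on one machine and distribute it at the end of the section.

Let $\phi(x)=1-(1-1/k)^{\min\{x,k\}}$ for integers $x\ge0$, with $0^0=1$, and define
\begin{equation}\label{eq:rho}
\rho_k=\E\,\phi(\mathrm{Poisson}(k)).
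\end{equation}
For example, $\rho_1=1-1/e$ and $\rho_2\approx0.581$. The function $\phi$ is concave, so $\phi(x)\ge\phi(k)\min\{x,k\}/k$. Hence $\rho_k\ge\phi(k)(1-e^{-k}k^k/k!)$. This bound exceeds $0.54$ for $k\le3$, and it is at least $(1-1/e)(1-1/\sqrt{2\pi k})$ for all $k$. Thus $\rho_k\ge0.505$ for every $k$, and $\rho_k\to1-1/e$.

The summary will consist of $\ell$ independent samples from a distribution $p$ on $\Omega$. We first define bids that show how to improve $p$. We then estimate their sum, and finally use the estimates to learn $p$.

\subsection{Bids for One Function}
Put $\delta=\eps/(5n^3)$, $r=\lceil c\eps^{-2}\ln(1/\delta)\rceil$ and $N=\lceil r\ell/((1-\eps/2)k)\rceil$. Note that $kN=\tO(\ell)$. Each sample from $p$ carries an independent uniform label in $[0,1]$. Its \emph{key} with respect to $T$ is the pair (marginal gain to $T$, label). Keys are ordered lexicographically.

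The routine $\textsc{Chain}(f,p)$ starts with $T^0=\varnothing$. In step $j=0,\dots,k-1$, it draws a batch of $N$ samples. Let $\kappa^j$ be the $r$-th largest key with respect to $T^j$, and let $\theta^j$ be its first coordinate. The set $T^{j+1}$ is $T^j$ plus a uniformly random one of the $r-1$ samples with a larger key. Given $T^j$ and $\kappa^j$, the added element is distributed as a fresh sample conditioned on having a key above $\kappa^j$.

The routine $\textsc{Select}(f,p,S)$ takes a list $S$ of $\ell$ independent samples from $p$. It works in the same way, except that step $j$ reads on through $S$ and adds the next entry whose key exceeds $\kappa^j$. It returns its current set after $k$ steps, or when $S$ is exhausted. Both routines make $O(kN)$ evaluations.

Let $q_0=(1-\eps)k/\ell$ and $J=\min\{k,\mathrm{Bin}(\ell,q_0)\}$. Define
\[
\pi_j=\E\Bigl[\one\{J>j\}\,\tfrac1k\bigl(1-\tfrac1k\bigr)^{J-1-j}\Bigr],\qquad \rho=\sum_{j<k}\pi_j=\E\,\phi(J).
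\]
A binomial variable is below the Poisson variable of the same mean in the convex order. Also, $\mu\mapsto\E\phi(\mathrm{Poisson}(\mu))$ is concave and vanishes at $0$. Therefore $\rho\ge(1-\eps)\rho_k\ge1/3$.

The \emph{certificate} of $f$ is the pair $(T,\theta)=(T^j,\theta^j)$ from \textsc{Chain}, where $j$ is drawn independently with probability $\pi_j/\rho$.

\begin{lemma}\label{lem:chain}
The certificate and its bids $b$ satisfy
\[
\E\bigl[f(T)+k\theta+\ell\ip pb\bigr]\le\frac1\rho\,\E f(\textsc{Select}(f,p,S))+\frac\eps nf(\Omega).
\]
\end{lemma}
\begin{proof}
Let $q^j$ be the probability that a fresh key exceeds $\kappa^j$. Whatever the past, $q^j$ is distributed as the $r$-th smallest of $N$ uniform variables. By Chernoff bounds, $q^j\in[q_0,k/\ell]$ with probability at least $1-\delta$. We first analyze ideal versions of both routines, which redraw each batch until this holds.

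Let $b^j$ be the bids of $(T^j,\theta^j)$. Put $V_j=\E f(T^j)$ and $D_j=\E[f(T^j)+k\theta^j+\ell\ip p{b^j}]$. Given $T^j$ and $\kappa^j$, the expected gain in step $j$ is $\theta^j+\ip p{b^j}/q^j$. As $q^j\le k/\ell$, we get
\[
V_{j+1}\ge V_j+(D_j-V_j)/k .
\]
Unrolling from $V_0=0$ and averaging over $J$ gives $\E V_J\ge\sum_j\pi_jD_j$.

Extend $S$ to an infinite list. Then the trajectory $(T^j,\kappa^j)_j$ of \textsc{Select} has the same law as that of \textsc{Chain}. Given the trajectory, the numbers of entries read in the steps are independent geometric variables with parameters $q^j\ge q_0$. So, given the trajectory, the number of steps completed within $\ell$ entries stochastically dominates $J$. By monotonicity, the expected value of \textsc{Select} is at least $\E V_J$. This proves the lemma for the ideal routines, without the last term.

The real and ideal routines can be coupled to agree with probability at least $1-k\delta$. The expression on the left lies in $[0,(\ell+1)f(\Omega)]$, and $1/\rho\le3$. The error is thus at most $k\delta(\ell+4)f(\Omega)\le\eps f(\Omega)/n$.
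\end{proof}

Let $\Val(p)=\sum_i\E f_i(\textsc{Select}(f_i,p,S))$. This is the expected value of a full solution, so $\Val(p)\le\Opt$. Let $(T_i,\theta_i)$ be the certificate of $f_i$, with bids $b_i$. Put $B=\sum_ib_i$ and $Z=\sum_i(f_i(T_i)+k\theta_i)$. By Lemma~\ref{lem:chain} and \eqref{eq:crude},
\begin{equation}\label{eq:sum}
\E\bigl[Z+\ell\ip pB\bigr]\le\Val(p)/\rho+\eps\Opt\le4\Opt .
\end{equation}
This uses only linearity of expectation, so all functions may share the same $k$ batches. Let $P$ be the set of elements in these batches.

\subsection{Estimating the Total Bid}
Computing all certificates would cost about $m\ell$ evaluations. We avoid this with a test that quickly recognizes functions of small value on $P$.

The routine $\textsc{Screen}(f_i,\sigma)$ runs through the levels $z=z_0,z_0/2,\dots,1$, where $z_0$ is the largest power of two not exceeding $s/k$. At level $z$, it splits $P$ into $\lceil|P|/z\rceil$ groups of size at most $z$ and sets $A=\varnothing$. It adds each group $Q$ in turn to $A$ if $f_i(Q\mid A)\ge\sigma/(2k)$. The level is aborted as soon as $f_i(A)\ge\sigma/2$. If some level is not aborted, the routine stops and declares $f_i$ \emph{light}. Otherwise $f_i$ is \emph{heavy}.

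\begin{lemma}\label{lem:screen}
\textsc{Screen} has width $s$, and a light function has $g_i(P)\le\sigma$. The cost of \textsc{Screen}, together with that of \textsc{Chain} if $f_i$ is heavy, is
\[
\tO\bigl(1+k\ell/s+\ell\min\{1,g_i(P)/\sigma\}\bigr).
\]
\end{lemma}
\begin{proof}
If a level is not aborted, then $f_i(A)<\sigma/2$ and $f_i(u\mid A)\le\sigma/(2k)$ for all $u\in P$. So \eqref{eq:cert} gives $g_i(P)\le\sigma$.

A level adds at most $k$ groups, so its evaluated sets have size at most $kz\le s$. If it is aborted, then $A$ splits into $z$ sets of size at most $k$, and hence $g_i(P)\ge\sigma/(2z)$. Thus a level $z<z_0$ is reached only if $1/z\le4g_i(P)/\sigma$, and \textsc{Chain} is run only if $g_i(P)\ge\sigma/2$. Level $z$ costs $O(1+kN/z)$ evaluations, and the bound follows.
\end{proof}

The routine $\textsc{Estimate}(p,\Delta)$ draws the shared batches and the indices $j$. This determines all certificates, without computing them. For each $i$, it draws an independent uniform $\lambda_i\in(0,\Delta]$ and runs $\textsc{Screen}(f_i,\eps\lambda_i)$.
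\begin{itemize}
\item If $f_i$ is heavy, it computes $(T_i,\theta_i)$. Let $h_i=f_i(\cdot\mid T_i)$ and $b_i'=b_i$.
\item If $f_i$ is light, let $h_i=f_i$ and $b'_i(u)=f_i(u)$.
\end{itemize}
It then splits $\Omega$ into blocks of $\lfloor s/2\rfloor$ elements and runs $\textsc{Scan}(h_i,\lambda_i)$ on each block. The reports determine the output $\hat B(u)=\sum_i[b_i'(u)]_{\lambda_i}$ for all $u$. The width is at most $s$. Define
\[
\mathcal Q=\frac{m(n+k\ell)}s+\ell\min\{m,\ell\}+n\min\{m,\ell/k\}.
\]

\begin{lemma}\label{lem:est}
Conditioned on the batches and certificates, every $u\in\Omega$ satisfies
\[
\E\hat B(u)\le\frac{B(u)}{1-\eps},\qquad \E\bigl((1-\eps)B(u)-\hat B(u)\bigr)^+\le\frac\Delta{4\eps}.
\]
If $p(u)\ge\eps/n$ for all $u$ and $\Delta\ge\eps^2\Opt/\ell$, the unconditional expected cost of \textsc{Estimate} is $\tO(\mathcal Q)$.
\end{lemma}
\begin{proof}
We have $|T_i|<k$, and $\theta_i$ is the marginal gain to $T_i$ of an element of $P$. So a light function satisfies
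\begin{equation}\label{eq:light}
f_i(T_i)+\theta_i\le g_i(P)\le\eps\lambda_i .
\end{equation}
Hence $b_i(u)\le b'_i(u)\le b_i(u)+\eps\lambda_i$ for every function. If $b_i'(u)\ge\lambda_i$, this gives $b'_i(u)\le b_i(u)/(1-\eps)$. In all cases,
\[
[b_i(u)]_{\lambda_i}\le[b'_i(u)]_{\lambda_i}\le[b_i(u)/(1-\eps)]_{\lambda_i}.
\]
The first claim follows from \eqref{eq:round}. The second is trivial if $B(u)=0$. Otherwise, put $y=B(u)-\sum_i[b_i(u)]_{\lambda_i}$. Then $\E y^2\le\Delta B(u)$, and
\[
\bigl((1-\eps)B(u)-\hat B(u)\bigr)^+\le(y-\eps B(u))^+\le\frac{y^2}{4\eps B(u)} .
\]

We turn to the cost. Subadditivity gives $G(P)\le\lceil kN/\ell\rceil\Opt=\tO(\Opt)$. By \eqref{eq:round},
\[
\sum_i\E\min\{1,g_i(P)/(\eps\lambda_i)\}\le\min\{m,\ m/n+\tO(\ell)\}.
\]
By Lemma~\ref{lem:screen}, all calls to \textsc{Screen} and \textsc{Chain} cost $\tO(m+mk\ell/s+\ell\min\{m,\ell\})$ in expectation.

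Starting the scans costs $\tO(mn/s)$. Every closed interval $I$ of function $i$ has $f_i(I\mid T_i)\ge\lambda_i/2$. For a light function this follows from \eqref{eq:light}, even though $T_i$ was never computed. So the number of closed intervals is at most $\sum_{i,u}\min\{1,2f_i(u\mid T_i)/\lambda_i\}$. Since $p(u)\ge\eps/n$,
\[
\sum_uf_i(u\mid T_i)\le n\theta_i+\frac n\eps\ip p{b_i}\le\frac n{\eps k}\bigl(k\theta_i+\ell\ip p{b_i}\bigr).
\]
By \eqref{eq:sum}, the sum of this over $i$ has expectation at most $4n\Opt/(\eps k)$. By \eqref{eq:round}, the expected number of closed intervals is at most $\min\{mn,\ m+\tO(n\ell/k)\}$. Lemma~\ref{lem:scan} completes the proof.
\end{proof}

\subsection{Learning the Summary}
Algorithm~\ref{alg:dist} runs multiplicative weights on the estimated bids. It caps the bids, so that few iterations suffice, and it tries increasing guesses $\Gamma$ for $\Opt$. Let $\eta=\eps^3/2$ and $R=\lceil4\eps^{-6}\ln n\rceil$. Each guess gets a budget of evaluations, equal to $R/\eps$ times the bound $\tO(\mathcal Q)$ of Lemma~\ref{lem:est}.

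\begin{algorithm}[h]
\caption{\textsc{Bid-Distributed}}\label{alg:dist}
\begin{algorithmic}[1]
\STATE $U\gets\sum_i\sum_{\text{blocks }Q}f_i(Q)$; return the empty solution if $U=0$
\FOR{$\Gamma=2^jU/n$ with $j=0,1,\dots,\lceil\log_2n\rceil$}
\STATE $\Delta\gets\eps^2\Gamma/\ell$, $H\gets\Gamma/(\eps^2\ell)$, and $x_1\gets$ the uniform distribution on $\Omega$
\FOR{$t=1,\dots,R$, abandoning this guess if it exceeds its budget}
\STATE $p_t(u)\gets(1-\eps)x_t(u)+\eps/n$ and $\hat B_t\gets\textsc{Estimate}(p_t,\Delta)$
\STATE $a_t(u)\gets\min\{\hat B_t(u),H\}$ and $x_{t+1}(u)\propto x_t(u)(1+\eta a_t(u)/H)$
\ENDFOR
\IF{the guess was not abandoned and $Y:=\frac\ell R\sum_t\ip{x_t}{a_t}\le\Gamma/\eps$}
\STATE choose $t$ uniformly, and let $S$ be $\ell$ independent samples from $p_t$
\STATE \textbf{Return:} $S$ and, for a full solution, $\textsc{Select}(f_i,p_t,S)$ for every $i$
\ENDIF
\ENDFOR
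\STATE \textbf{Return:} the empty solution
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dist}
\textsc{Bid-Distributed} has width $s$ and expected value at least $(\rho_k-O(\eps))\Opt$. It finds a full solution with $\tO(mn/s+m\ell+n\min\{m,\ell/k\})$ evaluations. It finds the summary with $\tO(\mathcal Q)$ evaluations, which is $\tO(mn/s+n\min\{m,\ell/k\})$ when $n\ge k\ell$.
\end{theorem}
\begin{proof}
The budgets bound the cost of the summary by $\tO(\mathcal Q)$, and the calls to \textsc{Select} add $\tO(m\ell)$. Both $mk\ell/s$ and $\ell\min\{m,\ell\}$ are at most $m\ell$. When $n\ge k\ell$, they are at most $mn/s$ and $n\min\{m,\ell/k\}$, respectively. This proves the cost bounds.

For the analysis, imagine that every guess runs for all $R$ iterations. Say that a guess \emph{passes} if it stays within its budget and has $Y\le\Gamma/\eps$. Subadditivity and \eqref{eq:crude} give $\Opt\le U\le n\Opt$, so some guess $\Gamma^*$ lies in $[\Opt,2\Opt]$. Write $\E_t$ for the expectation given all earlier iterations, and write $B_t,Z_t$ for the quantities in \eqref{eq:sum} at iteration $t$. Since $x_t\le p_t/(1-\eps)$, Lemma~\ref{lem:est} gives
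\begin{equation}\label{eq:pay}
\E_t\,\ell\ip{x_t}{a_t}\le(1-\eps)^{-2}\,\E_t\,\ell\ip{p_t}{B_t}\le5\Opt .
\end{equation}
By Markov's inequality, applied to $Y$ and to the cost, $\Gamma^*$ passes with probability at least $1-6\eps$.

Fix any guess $\Gamma\le\Gamma^*$. Let $O_t=\{u\in O:\hat B_t(u)<H\}$ be the optimal elements that are not capped, and define
\[
X_t=(1-\eps)G(O_t)-a_t(O)+\ell\ip{x_t}{a_t}.
\]
We bound $X_t$ from above in expectation, and from below on average.

\emph{Upper bound.} By \eqref{eq:cert}, $G(O_t)\le Z_t+B_t(O_t)$. Since $a_t=\hat B_t$ on $O_t$,
\[
(1-\eps)G(O_t)\le Z_t+a_t(O)+\sum_{u\in O}\bigl((1-\eps)B_t(u)-\hat B_t(u)\bigr)^+ .
\]
Lemma~\ref{lem:est}, \eqref{eq:pay} and \eqref{eq:sum} now give
\begin{equation}\label{eq:upper}
\E_tX_t\le\frac{\E_t[Z_t+\ell\ip{p_t}{B_t}]}{(1-\eps)^2}+\frac{\ell\Delta}{4\eps}\le\frac{\Val(p_t)}\rho+O(\eps)\Opt .
\end{equation}

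\emph{Lower bound.} For any gains in $[0,H]$, the multiplicative weights rule has average regret at most $H(\eta+\ln n/(\eta R))$ against every element \citep{arora}. With our parameters, this says that
\begin{equation}\label{eq:mw}
\frac1R\sum_ta_t(u)\le\frac Y\ell+\eps^3H\qquad\text{for all }u.
\end{equation}
Suppose that $\Gamma$ passes. Then the right side is at most $2\eps H$, so each $u\in O$ lies in at least $(1-2\eps)R$ of the sets $O_t$.

Let $T_i^*\subseteq O$ attain $g_i(O)$. Order $T_i^*$, and let $w_i(u)$ be the marginal gain of $u$ to its predecessors. These gains sum to $g_i(O)$, and submodularity gives $g_i(O_t)\ge w_i(T_i^*\cap O_t)$. Therefore $\frac1R\sum_tG(O_t)\ge(1-2\eps)\Opt$. Summing \eqref{eq:mw} over $O$ gives $\frac1R\sum_ta_t(O)\le Y+\eps\Gamma$. Hence
\begin{equation}\label{eq:lowerX}
\frac1R\sum_tX_t\ge(1-5\eps)\Opt\qquad\text{whenever $\Gamma$ passes.}
\end{equation}

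\emph{Combining the bounds.} The guess that is returned is random, so we control all guesses at once. Let $\xi_\Gamma=\frac1R\sum_t(X_t-\E_tX_t)$. We have $|X_t|\le\Opt+\ell H\le3\Opt/\eps^2$. Martingale differences are orthogonal, so $\E\xi_\Gamma^2\le9\Opt^2/(\eps^4R)$. There are $O(\log n)$ guesses, and so $\xi=\max_{\Gamma\le\Gamma^*}|\xi_\Gamma|$ satisfies
\[
\E\xi\le\Bigl(\sum_{\Gamma\le\Gamma^*}\E\xi_\Gamma^2\Bigr)^{1/2}=O(\eps)\Opt .
\]
If $\Gamma^*$ passes, the algorithm uses a passing guess $\Gamma\le\Gamma^*$. Given all iterations, the expected value of its output is then
\[
\frac1R\sum_t\Val(p_t)\ge\rho\bigl((1-O(\eps))\Opt-\xi\bigr),
\]
by \eqref{eq:upper} and \eqref{eq:lowerX}. Taking expectations and using $\rho\ge(1-\eps)\rho_k$ proves the theorem.
\end{proof}

\begin{cor}\label{cor:machines}
Let the elements be split arbitrarily among $\mathsf M$ machines. A full solution with ratio $\rho_k-\eps$ can be found in $\tO(1)$ rounds, with $\tO(m\mathsf M+m\ell+n\min\{m,\ell/k\})$ evaluations in total. Each machine receives $\tO(\ell)$ elements and $O(mk)$ numbers per round.
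\end{cor}
\begin{proof}
Use the share of each machine as one block, and run \textsc{Screen} with $s=2k$. Each machine keeps the weights of its own elements and reports their sum, so a coordinator can sample from $p_t$. The coordinator runs \textsc{Screen} and \textsc{Chain}. It broadcasts $P$, the $\lambda_i$ and the certificates of the heavy functions. Each machine scans its block, updates its weights, and reports its contribution to $Y$.

To enforce the budget, the scans proceed in rounds with allowances of $1,2,4,\dots$ evaluations per machine. The total is checked after each round, so it never exceeds twice the budget plus $\mathsf M$. At the end, the coordinator runs \textsc{Select} with shared batches.
\end{proof}

\section{Lower Bounds}
We now show that each of the three terms is necessary. We use the following theorem of \citet{baryossef}. Suppose that $t$ players hold subsets of a universe of $D$ items. The sets are promised either to be pairwise disjoint, or to share exactly one item and be otherwise pairwise disjoint. Any randomized blackboard protocol that tells the two cases apart with error at most $1/3$ communicates $\Omega(D/t^2)$ bits. For fixed $t$ this also holds with public coins, which save only $O(\log D)$ bits.

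\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. Suppose that an $\alpha$-approximation algorithm of width $s$ makes at most $q$ evaluations in expectation on every instance.
\begin{itemize}
\item If it returns a summary and $n\ge C\ell$, then $q=\Omega\bigl(mn/s+n\min\{m,\ell/k\}/\log n\bigr)$.
\item If it returns a full solution and $\ell\ge Ck$, then $q=\Omega\bigl(mn/s+(m\ell+n\min\{m,\ell/k\})/\log n\bigr)$.
\end{itemize}
This holds even for additive functions with integer weights that are at most $\lceil4/\alpha\rceil$.
\end{theorem}
\begin{proof}
\emph{The term $mn/s$.} Choose a pair $(i,u)$ uniformly. Let $f_i(A)=\one\{u\in A\}$, and let all other functions be zero. Compare the run on this instance with the run on the all-zero instance, using the same coins. They differ with probability at most $qs/(mn)$. The output of the all-zero run has positive value with probability at most $\ell/n$ for a summary, and at most $k/n$ for a full solution. Thus $\alpha\le qs/(mn)+1/C$.

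\emph{The other two terms.} We use a grid whose rows are $m'$ of the functions and whose columns are $n'$ of the elements. All weights outside the grid are zero. For the term $n\min\{m,\ell/k\}$, take $m'=\min\{m,\lfloor\ell/k\rfloor\}$ and $n'=n$. For the term $m\ell$, take $m'=m$ and $n'=\ell$. It suffices to show that $q=\Omega(m'n'/\log n)$.

Let $t=\lceil4/\alpha\rceil$, and take a disjointness instance on $D=m'n'-m'k+1\ge m'n'/2$ items. Add $m'k-1$ dummy items that all players hold. Using public coins, map the items to the cells of the grid by a uniformly random bijection. Let $w(i,u)$ be the number of players who hold the item in cell $(i,u)$, and set $f_i(A)=\sum_{u\in A}w(i,u)$. The players simulate the algorithm with public coins. Each evaluation costs $O(t\log n)$ bits, since each player announces its own part of the sum.

The output defines a set $F$ of cells. For a summary, $F$ consists of the cells in the columns of $S$. For a full solution, it consists of the cells $(i,u)$ with $u\in T_i$. In each case under consideration, $|F|\le m'n'/C$. The players announce which cells of $F$ they hold. They answer ``intersecting'' if one of these cells contains a non-dummy item that they all hold. They never do so on a disjoint instance.

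Suppose that the sets intersect. Then exactly $m'k$ cells have weight $t$, and we call them \emph{marked}. All other cells have weight at most $1$. For both choices of the grid, the marked cells occupy at most $\ell$ columns. The number $M_i$ of marked cells in row $i$ is hypergeometric, with mean $k$ and variance at most $k$. Therefore
\[
\E\min\{k,M_i\}=k-\tfrac12\E|M_i-k|\ge k/2,\qquad\text{and so}\qquad\E\,\Opt\ge tm'k/2 .
\]
The value of the output is at most $m'k$ plus $t$ times the number of marked cells in $F$. Its expectation is at least $\alpha tm'k/2$. Hence $F$ contains at least $\alpha m'k/4$ marked cells in expectation. Given $w$ and the coins of the algorithm, the true common item is uniform among the marked cells. So the players find it with probability at least $\alpha/4$.

Stop the simulation after $8q/\alpha$ evaluations. The success probability is still at least $\alpha/8$, and $\lceil16/\alpha\rceil$ independent repetitions raise it above $2/3$. This protocol communicates $O_\alpha(q\log n+m'n'/C)$ bits, and it must communicate $\Omega_\alpha(m'n')$ bits. For large enough $C$, the claim follows.
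\end{proof}

Randomization is also necessary. Without it, the product $mn$ remains at every width.

\begin{theorem}
If $\ell\le n/2$, every deterministic $\alpha$-approximation makes $\Omega(\alpha mn/k)$ evaluations on some instance.
\end{theorem}
\begin{proof}
Let $\beta=\alpha/3$, and run the algorithm with $f_i(A)=\min\{1,\beta|A|/k\}$ for all $i$. Let $S$ be its summary. Say that an evaluation of $f_i(A)$ \emph{touches} $(i,u)$ if $u\in A$ and $|A|<k/\beta$. If there are at most $\beta mn/(4k)$ evaluations, then at most $mn/4$ pairs are touched. So some $u\notin S$ is untouched for at least $m/2$ functions. Change these functions to $\min\{1,\beta|A|/k+\one\{u\in A\}\}$, which is monotone and submodular. No answer changes, but now $G(S)\le\beta m<\alpha m/2\le\alpha\Opt$.
\end{proof}

\section{Applications}
The original purpose of a summary is to serve future functions from an unknown distribution $\mathbb D$. The goal is then to maximize
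\[
G_{\mathbb D}(S)=\E_{f\sim\mathbb D}\max_{T\subseteq S,\,|T|\le k}f(T),
\]
where the algorithm may sample functions and evaluate them. Assume that $f(T)\le1$ whenever $|T|\le k$, and let $\Opt_{\mathbb D}$ be the optimum. Our results also determine the cost of this problem.

\begin{cor}
If $n\ge\max\{2,k\}\cdot\ell$, a summary with $\E G_{\mathbb D}(S)\ge\rho_k\Opt_{\mathbb D}-\eps$ can be found with $\tO(n\ell/k)$ evaluations, each on at most $2k$ elements. Conversely, for fixed $\alpha>0$ and large enough $n/\ell$, the guarantee $\E G_{\mathbb D}(S)\ge\alpha\Opt_{\mathbb D}-\alpha/4$ needs $\Omega(n\ell/(k\log n))$ evaluations, for any width and any number of samples.
\end{cor}
\begin{proof}
Draw $m=O(\eps^{-2}(\ell\log n+\log(1/\eps)))$ functions. As in \citet{stan}, Hoeffding's inequality and a union bound give $|G(S)/m-G_{\mathbb D}(S)|\le\eps$ for all summaries, with probability at least $1-\eps$. Apply Theorem~\ref{thm:dist} with $s=2k$, and rescale $\eps$.

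For the converse, take the grid with $m'=\lfloor\ell/k\rfloor$ and $n'=n$ from the proof of Theorem~\ref{thm:lower}, built for the ratio $\alpha/2$. Let $\mathbb D$ be uniform over its functions, each divided by $tk$. The players can sample from $\mathbb D$ without communication. In the intersecting case $\E\,\Opt_{\mathbb D}\ge1/2$, so the guarantee gives $\E G(S)\ge(\alpha/2)tm'k/2$. This is the only property of the output's value that the proof uses.
\end{proof}

On the same sample, the streaming algorithm of \citet{mitrovic} makes $\tO(k\ell)$ evaluations per element. Theorem~\ref{thm:stream} with $s=2\ell$ lowers this to $\tO(\ell/k)$ amortized evaluations per element, plus $\tO(\ell^2\log(2\Lambda))$ for the whole stream, while still storing $\tO(\ell)$ elements.

\section{Conclusion}
We determined the number of evaluations needed for two-stage submodular maximization, and its dependence on memory, up to logarithmic factors. With enough memory, a good summary can be found without asking most functions about most individual elements. Our bounds count evaluations, so the gain in running time depends on how quickly the functions can be evaluated on larger sets.

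Three questions remain. We do not know the exact cost of the summary alone when $n<k\ell$. Our distributed algorithm takes polylogarithmically many rounds, rather than two. Finally, we do not claim that the one-pass ratio $1/5$ is the best possible at this cost.

\end{document}
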